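# Divergence of Gradient Descent Algorithm with Penalty Term for a Recurrent Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a quadratic penalty keeps the feedback weight of a recurrent sigmoid neuron bounded during gradient training, as the convergence theorem for this method assumes. The answer is negative. We give one training sequence, of length 27 for the usual penalty coefficients, on which every sufficiently small constant learning rate $\eta$ sends the feedback weight to infinity exponentially fast from a positive fraction of all initial values. Divergence from a set of positive measure persists for the decreasing rates $\eta(m+1)^{-\alpha}$, $0<\alpha<1$. For constant rates, the divergent fraction is shown to lie between two powers of $\eta$.

**Keywords:** *recurrent neural networks, gradient descent algorithm, penalty term, boundedness, divergence*

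## 1. Introduction

Gradient methods are the standard way of training recurrent neural networks [2]. Their deterministic convergence was proved in [3, 4] under the hypothesis that all weights stay bounded. For feedforward networks, a quadratic penalty makes such a hypothesis unnecessary [5, 6]. Ding and Wang [1] carried this approach over to a recurrent neuron, but one hypothesis remained: their Assumption (A2), that the feedback weight is bounded. It is natural to ask whether the penalty enforces (A2) as well, at least from almost every initial value when the learning rate is small.

There is reason to expect so. The square error is bounded, so the error function differs from $\lambda\|w\|^2$ by a bounded amount. Far from the origin the neuron saturates, and outside thin neighbourhoods of finitely many hyperplanes a training step essentially multiplies the weights by $1-2\lambda\eta$.

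The known examples of divergence do not decide the question. Miller and Hardt [7, Proposition 1] use a linear recurrent system, whose error grows like a polynomial of high degree. Patel and Berahas [8] obtain divergence under diminishing step sizes, for objective functions constructed from those step sizes. Pascanu, Mikolov and Bengio [9] observed that the error surface of one recurrent sigmoid unit has steep walls, which can throw the weights far away in a single step. However, the penalty brings the weights back after any one throw. Divergence requires infinitely many hits on walls that become thinner and thinner.

We show that this happens with positive probability. The mechanism uses the walls of [9], and it is the penalty itself that carries the weights from each wall to the next. To our knowledge, this is the first proof that penalized gradient descent can diverge from a set of positive measure, at every small learning rate, for a sigmoid network with bounded outputs. Our measure estimate discards a summable portion of the initial values at each stage. This device is familiar in dynamics, for instance from McMullen's work on the sine family [10].

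Section 2 describes the network and the training sequence. The results are stated in Section 3 and proved in Section 4. Section 5 writes out the example for the two standard activation functions.

## 2. Network Structure and Learning Method with Penalty

We use the neuron of [1], with $P\ge1$ inputs and weight vector $w=(w_0,v)\in R\times R^P$. For a training sequence $(\xi^j,O^j)_{j=1}^J$, its outputs are

$$\zeta^0=0,\qquad S^j=w_0\zeta^{j-1}+v\cdot\xi^j,\qquad \zeta^j=g(S^j). \tag{1}$$

The error function is

$$E(w)=L(w)+\lambda\|w\|^2,\qquad L(w)=\frac12\sum_{j=1}^J(O^j-\zeta^j)^2, \tag{2}$$

where $\lambda>0$. The weights are updated by

$$w^{m+1}=w^m-\eta_mE_w(w^m)=\rho_mw^m-\eta_mL_w(w^m), \tag{3}$$

where $\rho_m=1-2\lambda\eta_m$, $\eta_m=\eta(m+1)^{-\alpha}$ and $0\le\alpha<1$. The algorithm of [1] is the case $\alpha=0$.

To define our training sequence, put $\ell=g(-\infty)$, $\gamma=g(0)$ and $\theta=(\ell+\gamma)/2$. Take $P=3$ and

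$$f_1=(1,-1,-1),\quad f_2=(-1,1,-1),\quad f_3=(-1,-1,1),\quad f_4=(1,1,1).$$

For $k\in\{1,2,3\}$, the indices $k\pm1$ are read cyclically in $\{1,2,3\}$. The block $B_k$ consists of samples 1–7 below, followed by $N$ copies of the pair of samples 8, 9.

| Sample | 1 | 2 | 3 | 4 | 5, 6, 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Input | $2f_k$ | $2f_4-f_{k-1}$ | $\theta f_4$ | $f_{k+1}$ | $\gamma f_{k+1}$ | $2f_k$ | $f_{k+1}$ |
| Target | 1 | 1 | 1 | 1 | 1 | 1 | $\gamma$ |

The training sequence is $B_1B_2B_3$. It has length $J=21+6N$ and does not depend on the learning rate.

## 3. Main results

We use two assumptions.

**(H1)** $g\in C^3(R)$, $g'>0$, and $g',g'',g'''$ decay exponentially at $\pm\infty$. Moreover $g(+\infty)=1$, $\ell\ge-1$ and $\gamma\ge0$.

**(H2)** $\lambda\le Ng'(0)^2/4$.

**Remark:** Both $\tanh$ and the logistic functions satisfy (H1), which implies Assumption (A1) of [1]. Every $\lambda>0$ satisfies (H2) for a suitable $N$. Throughout, $c$ and $C$ are positive constants that may depend on $g$, $\lambda$ and the training sequence, but not on the learning rates or the initial value.

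**Theorem 1.** Suppose that (H1) and (H2) hold and that the training sequence is $B_1B_2B_3$. Let $X$ be the set of initial values $w^0\in R^4$ for which

$$\liminf_{m\to\infty}\;w_0^m\exp\Big(-\frac\lambda3\sum_{l<m}\eta_l\Big)>0. \tag{4}$$

There is $\bar\eta>0$ such that the following hold for every $0<\eta\le\bar\eta$.

(a) For each $\alpha\in[0,1)$, the set $X$ has positive Lebesgue measure.

(b) For $\alpha=0$, the set $X$ occupies a fraction at least $c\eta^{31}$ of every ball $\{\|w\|\le r\}$ with $r\ge C\eta^{-18}$.

**Theorem 2.** Suppose that (H1) holds and $\alpha=0$, and let the training sequence and $\lambda>0$ be arbitrary. For all $\eta,r>0$, and for all $w^0$ in the ball $\{\|w\|\le r\}$ except a fraction at most $C\eta^{1/(4J)}$, the sequence $\{w^m\}$ is bounded and $E_w(w^m)\to0$.

On $X$, both $w_0^m$ and $E(w^m)$ tend to infinity. Thus (A2) cannot be removed from the theorem of [1], even if a null set of initial values is excluded. By Conclusion (a), any initialization with an everywhere positive density diverges with positive probability. This includes rates with $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.

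Conclusion (b) and Theorem 2 show that the divergent fraction of a large ball is polynomial in $\eta$, uniformly in the radius. We have not optimized the exponents. The inputs of our example are specially chosen, and we make no claim of divergence for generic inputs.

The cause is the sharing of $w_0$ between time steps. If $w_0$ is replaced by independent weights $a_1,\dots,a_J$, then $|\partial L/\partial a_j|\le C\prod_{k>j}(1+|a_k|)$. For $2\lambda\eta\le1$, the iteration (3) then bounds $a_J,a_{J-1},\dots,a_1$ and finally $v$, from every initial value.

## 4. Proofs

We begin with four lemmas. The notation $U\asymp V$ means $cV\le U\le CV$. The first lemma holds for any training sequence and allows saturated outputs to be replaced by constants.

**Lemma 1.** Fix $\hat w$ with $r=\|\hat w\|\ge1$. Let $\tilde\zeta^0\equiv0,\tilde\zeta^1,\dots,\tilde\zeta^J$ be functions of $w$, and put $\tilde S^j=w_0\tilde\zeta^{j-1}+v\cdot\xi^j$. Suppose that for each $j$ one of the following holds:

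- $\tilde\zeta^j\equiv g(\tilde S^j)$;
- $\tilde\zeta^j\equiv1$ and $\tilde S^j(\hat w)\ge r^{1/3}$;
- $\tilde\zeta^j\equiv\ell$ and $\tilde S^j(\hat w)\le-r^{1/3}$.

Put $\tilde L=\frac12\sum_j(O^j-\tilde\zeta^j)^2$. Then for every $p$, the first and second derivatives of $L-\tilde L$ at $\hat w$ are bounded by $C_pr^{-p}$.

**Proof.** Call a function negligible if it and its derivatives up to order two are $O(r^{-p})$ at $\hat w$ for every $p$. By induction on $j$, the derivatives up to order two of $S^j$ and $\tilde S^j$ are bounded by a polynomial in $r$.

Suppose that $\zeta^{j-1}-\tilde\zeta^{j-1}$ is negligible. Then so is $S^j-\tilde S^j=w_0(\zeta^{j-1}-\tilde\zeta^{j-1})$. In the first case, $\zeta^j-\tilde\zeta^j$ is negligible because $g,g',g''$ are bounded and Lipschitz. In the other two cases it is negligible because $g(S^j)-\tilde\zeta^j$, $g'(S^j)$ and $g''(S^j)$ are $O(\exp(-cr^{1/3}))$ at $\hat w$. Hence $L-\tilde L$ is negligible. ∎

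Until the proof of Theorem 2, the training sequence is $B_1B_2B_3$. The vectors $(1,f_j)$, $1\le j\le4$, are orthogonal and have length 2. We use the coordinates $x_j=w\cdot(1,f_j)$, and write $a=w_0$ and $\nabla=\nabla_x$. Then

$$a=\tfrac14(x_1+x_2+x_3+x_4),\qquad v\cdot f_j=x_j-a,\qquad x^{m+1}=\rho_mx^m-4\eta_m\nabla L(x^m). \tag{5}$$

The orbit will pass through stages with indices $i=1,2,3,1,\dots$. In a stage of index $i$ we write

$$b=x_i,\qquad y=x_{i-1}-2x_4,\qquad z=2x_{i-1}+x_4,\qquad s=x_{i+1}. \tag{6}$$

The coordinate $b$ is the largest and determines the feedback weight. The coordinate $y$ decays under the penalty and acts as a clock, while $s$ decays much faster. When $y$ crosses the number $y_*>0$ defined by $g(-y_*)=\theta$, a wall appears at $s=0$ and throws $s$ far beyond $b$. The three roles then rotate.

To make this precise, put

$$G(y)=\tfrac12(1-g(-y))^2,\qquad H(s)=\tfrac12(g(s)-\gamma)^2,\qquad M=G(y)+NH(s),$$

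$$V_0=s,\qquad V_k=a\,(g(V_{k-1})-\gamma)+\gamma s\quad(k=1,2,3),\qquad F(a,s)=\tfrac12\sum_{k=0}^3(1-g(V_k))^2 .$$

**Lemma 2.** There is $C_0$ with the following property. Suppose that at the point $x$ we have $b>0$ and

$$b\min\{1,|y-y_*|\}\ge C_0\big(\max_{j\ne i}|x_j|+b^{1/3}\big). \tag{7}$$

Put $\Delta=L-M$ if $y>y_*$, and $\Delta=L-M-F$ if $y<y_*$. Then $\|\nabla\Delta(x)\|+\|\nabla^2\Delta(x)\|\le C_pb^{-p}$ for every $p$.

**Proof.** For large $C_0$, the number $b$ is large, $b/2\le\|w\|\le b$, $x_i/a$ is close to 4, and $x_j/a$ is close to 0 for $j\ne i$. We construct the functions $\tilde\zeta^j$ of Lemma 1.

The table gives $\tilde S$ in the block $B_k$, where $\zeta\in[-1,1]$ is the preceding output. Its last two columns give $\tilde S/a$, up to $O(1/C_0)$, for the two blocks with $k\neq i$.

| Sample | $\tilde S$ | $k-1=i$ | $k+1=i$ |
|---|---|---|---|
| 1, 8 | $a(\zeta-2)+2x_k$ | $\zeta-2$ | $\zeta-2$ |
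| 2 | $a(\zeta-1)+2x_4-x_{k-1}$ | $\ell-5$ | $\ell-1$ |
| 3 | $a(\zeta-\theta)+\theta x_4$ | $\ell-\theta$ | $\ell-\theta$ |
| 4, 9 | $a(\zeta-1)+x_{k+1}$ | $\ell-1$ | $\ell+3$ |
| 5, 6, 7 | $a(\zeta-\gamma)+\gamma x_{k+1}$ | $\ell-\gamma$ | $1+3\gamma$ |

All entries in these two columns are bounded away from zero. We take the output to be 1 or $\ell$ according to their sign, so these blocks contribute a constant to $\tilde L$.

In $B_i$, samples 1 and 8 have $\tilde S/a$ close to $\zeta+6$, and their output is 1. Samples 2 and 9 then have outputs exactly $g(-y)$ and $g(s)$, and together they contribute $M$.

At sample 3 we have $\tilde S=a(g(-y)-\theta)+\theta x_4$. Since $|g(-y)-\theta|\ge c\min\{1,|y-y_*|\}$, condition (7) shows that $|\tilde S|\ge b^{1/3}$ and that $\tilde S$ has the sign of $y_*-y$.

If $y>y_*$, the output of sample 3 is $\ell$. Samples 4–7 then have $\tilde S/a$ close to $\ell-1$ or $\ell-\gamma$, and their outputs are also $\ell$. If $y<y_*$, the output of sample 3 is 1. Samples 4–7 then have outputs $g(V_0),\dots,g(V_3)$ and contribute $F$. Lemma 1 completes the proof. ∎

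In the next two lemmas, time is counted from the start of a stage. Thus $\{\eta_m\}$ may be any tail of the sequence of rates. Put $Q_m=\rho_0\cdots\rho_{m-1}$, which tends to zero.

The *model orbit* of $x$ is defined by $\bar x^0=x$ and $\bar x^{m+1}=\rho_m\bar x^m-4\eta_m\nabla M(\bar x^m)$. In the coordinates (6) it reads

$$\bar b^m=Q_mb,\qquad \bar z^m=Q_mz,$$

$$\bar y^{m+1}=\rho_m\bar y^m-20\eta_mG'(\bar y^m),\qquad \bar s^{m+1}=\rho_m\bar s^m-4N\eta_mH'(\bar s^m). \tag{8}$$

We take $\bar\eta\le1$ so small that $\rho_m\ge1/2$, that both maps in (8) have derivative at least $\rho_m/2$, and that $\bar y^{m+1}\ge\rho_m\bar y^m/2$ whenever $\bar y^m\ge y_*$.

**Lemma 3.** Let $y>y_*$, and let $\mu$ be the first index with $\bar y^\mu\le y_*$. Then

$$\bar y^m\asymp Q_my,\qquad \frac{\partial\bar y^m}{\partial y}\asymp Q_m\quad(0\le m\le\mu),\qquad Q_\mu y\asymp1. \tag{9}$$

If $\sigma\ge1$ and $|s|\le\sigma$, then for all $m$,

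$$0<\frac{\partial\bar s^m}{\partial s}\le CQ_m\min\{1,\sigma Q_m\}^6. \tag{10}$$

**Proof.** Suppose that $t_0,\dots,t_n\ge t_*>0$ and $t_{l+1}\le\rho_lt_l$. Then $1/t_{l+1}-1/t_l\ge2\lambda\eta_l/t_l$, and therefore

$$\sum_{l\le n}\frac{\eta_l}{t_l}\le\Big(\frac1{2\lambda}+1\Big)\frac1{t_*}. \tag{11}$$

Since $G'>0$, the index $\mu$ is finite and (11) applies to $\bar y^0,\dots,\bar y^{\mu-1}$. For $l<\mu$, both $\bar y^{l+1}/\bar y^l$ and $\partial\bar y^{l+1}/\partial\bar y^l$ are at least $\rho_l/2$ and have the form $\rho_l(1+O(\eta_l/\bar y^l))$. Multiplying these factors, and noting that $y_*/4\le\bar y^\mu\le y_*$, we obtain (9).

The map $\bar s^l\mapsto\bar s^{l+1}$ is increasing and fixes 0. As $sH'(s)\ge0$, it satisfies $|\bar s^{l+1}|\le\rho_l|\bar s^l|$. By (H2), $4NH''(0)=4Ng'(0)^2\ge16\lambda$. Choose $s_*\in(0,1]$ with $4NH''\ge12\lambda$ on $[-s_*,s_*]$.

On this interval the derivative of the map is at most $1-14\lambda\eta_l\le\rho_l^7$. Outside it, the derivative is at most $\rho_l(1+C\eta_l/|\bar s^l|)$. By (11),

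$$\frac{\partial\bar s^m}{\partial s}\le CQ_m\Pi^6,\qquad\text{where }\ \Pi=\prod_{l<m,\ \sigma Q_l\le s_*}\rho_l\le1 .$$

If the product is not empty, its first index $l$ satisfies $\sigma Q_l\ge s_*/2$, and $\Pi=Q_m/Q_l$. If it is empty, then $\sigma Q_m\ge s_*/2$. In both cases $\Pi\le2\sigma Q_m/s_*$, which gives (10). ∎

To estimate measures, we follow a tangent vector $\dot x$ along with the point $x$. A dot denotes differentiation in the direction $\dot x$. Put

$$A=b/y,\qquad D=\dot b/b,\qquad [\varphi]=|\varphi|+|\dot\varphi|/D,$$

where $A$ and $D$ are evaluated at the start of the stage. Note that $[\varphi\psi]\le[\varphi][\psi]$. We call $(x,\dot x)$ *admissible for the index $i$* if

$$y>0,\quad A\ge A_*,\quad D\ge1,\quad \frac D4\le\frac{\dot y}y\le D,\quad [z]\le3y,\quad 1+[s]\le A^{-4/9}y. \tag{12}$$

Here $A_*$ is a large constant. In particular, $y\ge A^{4/9}>y_*$.

**Lemma 4.** The constant $A_*$ can be chosen, independently of the rates, so that the following holds. Let $(x,\dot x)$ be admissible for $i$, and suppose that

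$$|\bar y^m-y_*|\ge A^{-1/2}\quad(m=\mu-1,\mu),\qquad \eta_\mu\ge A^{-1/2}. \tag{13}$$

Then the true orbit satisfies $w_0^m\ge cA$ for $0\le m\le\mu$, and $(x^{\mu+1},\dot x^{\mu+1})$ is admissible for $i+1$. Its parameters, marked by primes, satisfy

$$A^{4/3}\le A'\le A^3,\qquad y'\le CA. \tag{14}$$

**Proof.** *Step 1: the model orbit.* Apply Lemma 3 with $\sigma=A^{-4/9}y$. Since $s=0$ is a fixed point, (10) gives $[\bar s^m]\le C\sigma Q_m\min\{1,\sigma Q_m\}^6$. Together with (9) and (12), this shows that for $m\le\mu$,

$$\bar b^m\ge\bar b^\mu\asymp A,\qquad [\bar x_j^m]\le C\bar b^m/A\quad(j\ne i),\qquad [\bar s^\mu]\le CA^{-28/9}. \tag{15}$$

*Step 2: the true orbit follows the model.* We claim that for a suitable constant $p\ge4$ and all $m\le\mu$,

$$\|x^m-\bar x^m\|\le(\bar b^m)^{-p-1},\qquad \|\dot x^m-\dot{\bar x}^m\|\le D(\bar b^m)^{-p}. \tag{16}$$

This is trivial for $m=0$. Suppose that it holds at some $m\le\mu$. The sequence $\bar y^0,\dots,\bar y^\mu$ decreases, so (13) gives $|\bar y^m-y_*|\ge A^{-1/2}$. Hence $y^m$ lies on the same side of $y_*$ as $\bar y^m$.

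At $x^m$, the left side of (7) is at least $\frac14\bar b^mA^{-1/2}$, and the right side is at most $C\bar b^mA^{-2/3}$. So Lemma 2 applies. If $A_*$ is large in terms of $p$, it gives

$$\|\nabla\Delta(x^m)\|+\|\nabla^2\Delta(x^m)\|\le(\bar b^m)^{-p-1}. \tag{17}$$

Now let $m<\mu$, so that $L=M+\Delta$. The second and third derivatives of $M$ are bounded, and $\|\dot x^m\|+\|\dot{\bar x}^m\|\le CD\bar b^m$. Consequently,

$$\|\nabla L(x^m)-\nabla M(\bar x^m)\|\le C(\bar b^m)^{-p-1},$$

$$\|\nabla^2L(x^m)\dot x^m-\nabla^2M(\bar x^m)\dot{\bar x}^m\|\le CD(\bar b^m)^{-p}.$$

Thus the two errors at time $m+1$ are at most $1+C\eta_m$ times the right sides of (16), with $C$ independent of $p$. On passing from $m$ to $m+1$, those right sides grow by a factor of at least $\rho_m^{-p}\ge1+2\lambda p\eta_m$. Choosing $p\ge C/(2\lambda)$, and then $A_*$, proves (16).

The bound $w_0^m\ge cA$ now follows from (5), (15) and (16).

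*Step 3: the slope of the wall.* Write $g(t)=\gamma+tq(t)$, where $q\in C^2$ and $q(0)=g'(0)$. Put $u=a^3s$ and $h=1/a$. Induction on $k$ gives $V_k=h^{3-k}U_k$, where

$$U_0=u,\qquad U_k=U_{k-1}\,q(h^{4-k}U_{k-1})+\gamma h^ku .$$

Hence $F(a,s)=\Phi(u,h)$ for a function $\Phi\in C^2(R^2)$. At $h=0$ we have $V_0=V_1=V_2=0$ and $V_3=g'(0)^3u$. Therefore

$$\Phi_u(0,0)=-\kappa,\qquad \kappa=(1-\gamma)g'(0)^4>0 .$$

The chain rule gives $F_s=a^3\Phi_u$ and $F_a=3uh\Phi_u-h^2\Phi_h$.

At $x^\mu$, estimates (15) and (16) yield $[a-\bar b^\mu/4]\le C$. It follows that $a\asymp A$, $\dot a/a=D(1+O(1/A))$, $[h]\le C/A$ and $[u]\le CA^{-1/9}$. Thus

$$[F_s+\kappa a^3]\le CA^{3-1/9},\qquad [F_a]\le C. \tag{18}$$

*Step 4: the throw.* At time $\mu$ we have $L=M+F+\Delta$. Since $M$ does not depend on $x_i$, (15)–(17) show that $[\partial_jM]+[\partial_j\Delta]\le C$ for every $j$. Also $\partial_jF=F_a/4$ for $j\ne i+1$, and $\partial_{i+1}F=F_a/4+F_s$. Using (5), (18) and $\eta_\mu\ge A^{-1/2}$, we get

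$$[x_i^{\mu+1}-\rho_\mu\bar b^\mu]+[x_{i-1}^{\mu+1}]+[x_4^{\mu+1}]\le C,\qquad [x_{i+1}^{\mu+1}-4\kappa\eta_\mu a^3]\le C\eta_\mu A^{3-1/9}. \tag{19}$$

The coordinates for the index $i+1$ are $b'=x_{i+1}$, $y'=x_i-2x_4$, $z'=2x_i+x_4$ and $s'=x_{i-1}$, evaluated at time $\mu+1$. With $o(1)$ tending to zero uniformly as $A\to\infty$, (19) gives

$$b'\asymp\eta_\mu A^3,\qquad y'\asymp A,\qquad D'=(3+o(1))D,\qquad \dot y'/y'=(1+o(1))D,$$

$$|z'|+|\dot z'|/D'=(8/3+o(1))y',\qquad |s'|+|\dot s'|/D'\le C .$$

Hence $cA^{3/2}\le A'\le CA^2$ and $(A')^{-4/9}y'\ge cA^{1/9}$. For large $A_*$, these relations give (14) and every condition in (12). ∎

**Proof of Theorem 1.** For a large number $\Lambda\ge A_*$, consider the open cone

$$K=\Big\{\,y>0,\quad \Lambda y<b<2\Lambda y,\quad |z|<y,\quad |s|<\tfrac14(2\Lambda)^{-4/9}y\,\Big\}$$

in the coordinates (6) with $i=1$. Fix $\hat x\in K$, with $y$-coordinate $\hat y$, as follows.

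- If $\alpha=0$, take $\Lambda=C_1\eta^{-9}$ with a large constant $C_1$, and allow any $\hat y\ge\Lambda$.
- If $\alpha>0$, take $\Lambda$ large in terms of $\eta$ and $\alpha$, and require $\Lambda\le\hat y\le2\Lambda$.

Let $x^0=t\hat x$ for $1\le t\le2$, and let the dot denote $t\,d/dt$. Then $\dot x^0=x^0$, and this pair is admissible with $D=1$. We show that a set of $t$ of measure at least $1/2$ gives initial values in $X$.

*The stages.* Put

$$\delta_n=\Lambda^{-(4/3)^n/2},\qquad T_n=3^{n/(1-\alpha)}\Lambda^{1/8}.$$

Stage 0 starts at time 0. Suppose that stage $n$ starts from an admissible pair, with parameters $A_n$ and $y_n$. Let $k_n$ be the absolute time corresponding to its index $\mu$. We say that $t$ *survives* stage $n$ if $|\bar y^m-y_*|\ge\delta_n$ for $m=\mu-1,\mu$. In that case, stage $n+1$ starts at time $k_n+1$.

We verify by induction that Lemma 4 applies to each survived stage. If it applied to all stages before $n$, then (14) gives

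$$\Lambda^{(4/3)^n}\le A_n\le(2\Lambda)^{3^n},\qquad 1\le y_j\le CA_{j-1}\quad(1\le j\le n).$$

By (9), the sum of $\log(1/\rho_m)$ over stage $j$ is $\log y_j+O(1)$. Therefore

$$\sum_{m\le k_n}\log\frac1{\rho_m}=\sum_{j\le n}\big(\log y_j+O(1)\big)=\log\hat y+O(3^n\log\Lambda). \tag{20}$$

Each term on the left is at least $2\lambda\eta_m$.

If $\alpha=0$, then (20) confines $k_n$ to a set of at most $C3^n\eta^{-1}\log\Lambda\le T_n$ integers. Moreover $\eta\ge\Lambda^{-1/9}\ge\delta_n$.

If $\alpha>0$, then (20) gives $\eta(k_n+1)^{1-\alpha}\le C3^n\log\Lambda$. For large $\Lambda$, it follows that $k_n+1\le T_n$ and $\eta_{k_n}\ge\eta/T_n\ge\delta_n$, for every $n$.

In both cases $k_n$ takes at most $T_n$ values as $t$ varies, and $\eta_{k_n}\ge\delta_n\ge A_n^{-1/2}$. So survival implies (13), and the induction continues.

*The measure of the survivors.* We claim that the $t$ which survive stages $0,\dots,n-1$ with prescribed $k_0,\dots,k_{n-1}$ form an interval. For $n=0$ this is $[1,2]$.

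On such an interval, stage $n$ starts at a fixed time, and $\dot y_n\ge y_n/4$ by (12). Thus $y_n$, and with it every $\bar y^m$ of this stage, increases with $t$. Prescribing $k_n$ therefore selects a subinterval, and its survivors again form an interval. This proves the claim.

On that subinterval, (9) gives

$$\frac{d\bar y^m}{dt}\ge cQ_my_n\ge c\qquad(m=\mu-1,\mu).$$

So the part of it that fails to survive stage $n$ has length at most $C\delta_n$. There are at most $T_0\cdots T_n$ such subintervals. Since $n+1\le2(4/3)^n$, the total length lost over all stages is at most

$$C\sum_{n\ge0}T_0\cdots T_n\,\delta_n\le C\sum_{n\ge0}3^{n(n+1)/(2-2\alpha)}\Lambda^{-(4/3)^n/4}.$$

This is less than $1/2$ when $\Lambda$ is large.

*The growth rate.* Suppose that $t$ survives every stage, and let the time $m$ belong to stage $n$. By (14), $\sum_{j<n}\log A_j\le3\log A_n$. The first equality in (20) then gives

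$$2\lambda\sum_{l<m}\eta_l\le\log(C\hat y)+2\sum_{j<n}\log A_j\le\log(C\hat y)+6\log A_n .$$

By Lemma 4,

$$w_0^m\ge cA_n\ge c\,\hat y^{-1/6}\exp\Big(\frac\lambda3\sum_{l<m}\eta_l\Big),$$

which proves (4).

The set $X$ is Borel, and we have shown that it meets every ray of $K$ in a set of positive length. Integration in polar coordinates proves Conclusion (a).

Now let $\alpha=0$. On $K$ we have $\|w\|\asymp b\asymp\Lambda y$. Hence for $r\ge C\Lambda^2$, the set $X$ contains at least half of the segment between radii $r/2$ and $r$ on every ray of $K$. The section $b=1$ of $K$ has volume comparable to $\Lambda^{-1}\cdot\Lambda^{-1}\cdot\Lambda^{-13/9}$, so the solid angle of $K$ is comparable to $\Lambda^{-31/9}$. As $\Lambda=C_1\eta^{-9}$, Conclusion (b) follows. ∎

**Proof of Theorem 2.** Induction in (1) gives $\|E_w\|+\|E_{ww}\|\le C(1+\|w\|)^{2J}$. Put $R=c_1\eta^{-1/(2J)}$ with a small constant $c_1$. We may assume that $R$ is large and $\rho=1-2\lambda\eta>0$, since otherwise the assertion is trivial for large $C$. Then $\eta\|E_w\|\le1$ and $\eta\|E_{ww}\|\le1$ on the ball of radius $4R$.

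We first recall the standard descent argument. Suppose that $\|w^{m_0}\|\le2R$ for some $m_0$. Because $0\le L\le C$, the set $\{E\le E(w^{m_0})\}$ lies in the ball of radius $3R$. A step from this set stays in the ball of radius $4R$. Taylor's formula and induction give

$$E(w^{m+1})\le E(w^m)-\frac\eta2\|E_w(w^m)\|^2\qquad(m\ge m_0).$$

Hence the orbit is bounded and $E_w(w^m)\to0$.

It remains to show that most orbits enter the ball of radius $2R$. Let $\mathcal N$ be the finite set of nonzero vectors $(\zeta,\xi^j)$ with $\zeta\in\{0,\ell,\gamma,1\}$ and $1\le j\le J$. Suppose that

$$|w^0\cdot\nu|\ge R^{-1/2}\|w^0\|\qquad\text{for all }\nu\in\mathcal N. \tag{21}$$

This excludes a fraction at most $CR^{-1/2}\le C\eta^{1/(4J)}$ of the directions, and hence of every ball centred at the origin.

Put $r_m=\rho^m\|w^0\|$. We claim that $\|w^m-\rho^mw^0\|\le1$ up to and including the first time at which $r_m<R$. Assume this inequality at a time with $r_m\ge R$. By (21),

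$$|w^m\cdot\nu|\ge r_m^{1/2}-C\ge\|w^m\|^{1/3}\qquad(\nu\in\mathcal N).$$

So Lemma 1 applies at $w^m$ with constant functions $\tilde\zeta^j$. We take $\tilde\zeta^j=\gamma$ when $(\tilde\zeta^{j-1},\xi^j)=0$, and otherwise take 1 or $\ell$ according to the sign of $\tilde S^j$.

As $R$ is large, it follows that $\|L_w(w^m)\|\le2\lambda$. Therefore $\|w^{m+1}-\rho^{m+1}w^0\|\le\rho+2\lambda\eta=1$, which proves the claim. At the first time with $r_m<R$, we have $\|w^m\|\le R+1\le2R$. ∎

## 5. Numerical Example

The figures in this section come from the formulas above, not from a simulation.

For $g=\tanh$ we have $\gamma=0$, $\theta=-1/2$, $y_*=\frac12\log3$ and $\kappa=1$. With $N=1$, the inputs of $B_1$ are

$$(2,-2,-2),\quad(3,3,1),\quad(-\tfrac12,-\tfrac12,-\tfrac12),\quad(-1,1,-1),\quad\mathbf 0,\quad\mathbf 0,\quad\mathbf 0,\quad(2,-2,-2),\quad(-1,1,-1).$$

The first eight targets are 1 and the last is 0. Cyclic shifts of the three input coordinates give $B_2$ and $B_3$. Theorem 1 applies to these 27 samples for every $0<\lambda\le1/4$. By (19), each throw replaces the feedback weight $w_0$ by $(1+o(1))\eta_mw_0^3$.

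For $g(t)=1/(1+e^{-\beta t})$ we have $\gamma=1/2$ and $\theta=1/4$, and 27 samples suffice when $\lambda\le\beta^2/64$. With the value $\beta=0.8$ used in [1], this range is $\lambda\le0.01$. It contains every positive penalty coefficient tested there.
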